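# Varying-coefficient Hazard Regression from a Single Cluster with Independent Covariates and an Arbitrary Covariate-free Copula

Claude

*Autonomous unpublished manuscript*

**Summary.** Marginal hazard models leave the dependence within a subject unspecified, but their theory rests on many independent or weakly dependent subjects. We study the partially linear varying-coefficient hazard model when the whole sample is one cluster. The covariates are independent and identically distributed across subjects, and one of them is continuous, with full support and a positive coefficient. The failure times are linked by an arbitrary copula that does not depend on the covariates. Censoring is administrative or unrelated to the covariates. When the covariates are updated at common scheduled times, we show under regularity conditions that a smoothed rank estimator recovers the regression coefficients at rate $n^{-1/2}$ and coefficient functions of smoothness $s>3/2$ at rate $n^{-s/(2s+1)}$, uniformly over all such copulas. When the covariates are fixed, the same holds up to one common scale factor, and that factor has no consistent estimator. Random half-samples give asymptotically valid confidence intervals and a test for interaction. The results for fixed covariates extend to covariate-dependent censoring under a smoothness condition on the copula. The local pseudo-partial likelihood estimator, by contrast, can converge to a spurious interaction.

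*Keywords:* Dependent failure times; Half-sampling; Marginal hazard model; Rank correlation; Varying coefficients.

## 1. Introduction

Failure times are often dependent for reasons that the investigator cannot model. The marginal approach specifies only the hazard of each failure time and lets independent replication take care of the rest. See Wei, Lin and Weissfeld (1989), Cai and Prentice (1995) and Spiekerman and Lin (1998). Spatial versions, such as that of Li and Lin (2006), replace replication by correlations that decay with distance.

Varying coefficients allow such models to describe nonlinear interactions. Cai, Fan, Zhou and Zhou (2007) studied them for multivariate failure times, and Chen, Lin and Zhou (2012) obtained efficient estimators in the univariate case. Cai, Fan, Jiang and Zhou (2008), hereafter CFJZ, considered the partially linear model

$$\lambda_{ij}(t)=\lambda_{0j}(t)\exp\{\beta^TW_{ij}(t)+\alpha(V_{ij}(t))^TZ_{ij}(t)\} \tag{1.1}$$

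for the failure time $T_{ij}$ of type $j=1,\dots,J$ in subject $i=1,\dots,n$. The baselines $\lambda_{0j}$ and the functions $\alpha(\cdot)$ are unspecified. For independent subjects, they showed that $\beta$ and $\alpha$ can be estimated at the usual rates, whatever the dependence within a subject.

Their application, the interaction between body mass index and birth cohort in the Framingham Heart Study, raises a further question. The participants lived in one town, and many were spouses, relatives or neighbours. Lee and Ogburn (2021) argue that dependence between participants can invalidate analyses of this study. Can hazard ratios and their interactions be estimated if the dependence is unspecified across subjects as well? There are then no independent replicates, and sample averages need not approach their expectations.

To state the problem, let the covariates be external and write

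$$T_{ij}=\inf\Big\{t:\int_0^t\lambda_{ij}(u)\,du\ge E_{ij}\Big\}.$$

Model (1.1) says that each residual $E_{ij}$ is standard exponential given the covariates. The joint law of the $nJ$ residuals is the copula of the sample. We call the covariate path of $(i,j)$, together with its censoring time $C_{ij}$, its *record*. The number $J$ is fixed.

**Assumption D.** There is an unobserved random element $\xi$ such that, given $\xi$, (a) the subjects are independent, (b) for each $j$ the $n$ records of type $j$ have a common law, and (c) $E_{ij}$ is independent of the record of $(i,j)$.

A constant $\xi$ gives the sampling scheme of CFJZ. The case of main interest is at the other extreme. Suppose that the subjects' records are independent and identically distributed, and independent of the array $(E_{ij})$. Then Assumption D holds with $\xi=(E_{ij})$ for **every** joint law of the residuals. We call such a copula *covariate-free*. Parametric copulas for marginal hazards are commonly of this kind (Clayton and Cuzick 1985; Glidden and Self 1999), including the one in the simulations of CFJZ.

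Under the censoring schemes of Section 2 and the conditions of Appendix I, we determine which features of $(\beta,\alpha)$ remain estimable. The main conditions are smoothness $s>3/2$ of $\alpha$ and one continuous covariate with full support and a positive coefficient. If the covariates are updated at common scheduled times, all of $(\beta,\alpha)$ can be estimated at the rates for independent data. If they are fixed, exactly one scalar is lost, the common scale of $(\beta,\alpha)$. Whether $\alpha$ is constant does not depend on that scale. We can therefore solve, in both cases and without independent subjects, the testing problem with which CFJZ close their paper. We also show that the restriction to covariate-free copulas cannot simply be dropped.

The closest earlier results concern regression with additive errors. Barrios et al. (2012) and Chetverikov et al. (2023) showed that a randomly assigned regressor protects least squares inference against very general error dependence. Yang (2001) showed that, in nonparametric regression with random design, dependence costs only the error of estimating the overall mean. Conditioning on a common shock is due to Andrews (2005). As Section 5 shows, the partial likelihood has no such protection.

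We use instead the rank correlation of Han (1987) and Sherman (1993). Its censored form is due to Khan and Tamer (2007), and smoothed and spline versions to Song et al. (2007) and Li et al. (2019). The idea of ranking cumulative hazards when covariates change over time comes from Hausman and Woutersen (2014). These papers treat independent, identically distributed observations. Fan et al. (2020) do so as well, and allow $o(n^{1/5})$ parameters under smoothness assumptions on the criterion. Our contribution is the theory under unrestricted dependence. After conditioning, the residuals are arbitrary constants. Their distribution has no density and no limit, while the number of parameters grows almost as fast as $n^{1/3}$.

Section 2 defines the estimator and Section 3 gives its properties. Section 4 discusses implementation, Section 5 gives examples and Section 6 concludes. Conditions and proofs are in Appendices I and II.

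## 2. Maximum Rank Correlation Estimation

The covariates are called *fixed* if they do not change over time. They are called *updated* if they are constant on each interval $(t_{l-1},t_l]$ of a common grid $0=t_0<t_1<\dots<t_L$, $L\ge2$, and change between intervals as in Condition (v). Let $X_{ij}$ be the observed time and $\Delta_{ij}$ the failure indicator. We consider two settings. Each supplies finitely many sets of pairwise comparisons, indexed by $\nu$.

*Setting I (unrestricted dependence; fixed or updated covariates).* The time $C_{ij}$ is administrative: it is known for every subject and may depend on the covariates. There may also be a drop-out time $D_{ij}$, so that $X_{ij}=\min(T_{ij},C_{ij},D_{ij})$. Assumption D is imposed on the pair $(E_{ij},D_{ij})$ in place of $E_{ij}$. Drop-out may thus depend arbitrarily on the residuals, but not on the covariates. For fixed covariates the grid is chosen by the analyst. For $\nu=(j,l)$ put

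$$\Gamma^\nu_{ik}=1(C_{ij}\wedge C_{kj}>t_l)\{1(X_{ij}\le t_l)-1(X_{kj}\le t_l)\}.$$

*Setting II (general independent censoring; fixed covariates).* Here $X_{ij}=T_{ij}\wedge C_{ij}$, where $C_{ij}\le\tau$ may depend on the covariates and is not seen after a failure. The dependence is subject to the smoothness Condition (vi), which does not require correlations to decay. For $\nu=j$ put

$$\Gamma^\nu_{ik}=\Delta_{ij}1(X_{ij}<X_{kj})-\Delta_{kj}1(X_{kj}<X_{ij}).$$

Let the first component of $W$ be the continuous covariate, and write

$$\beta=\sigma(1,b^T)^T,\qquad \alpha=\sigma\gamma,\qquad \sigma>0 .$$

Put $\eta_{ij}(t)=(1,b^T)W_{ij}(t)+\gamma(V_{ij}(t))^TZ_{ij}(t)$. For fixed covariates the parameter is $\theta=(b,\gamma)$ and the risk score is $y_i^\nu(\theta)=\eta_{ij}$. For updated covariates the parameter is $\theta=(b,\gamma,\sigma,a)$ and

$$y_i^{(j,l)}(\theta)=\sigma^{-1}\log\sum_{l'\le l}\exp\{a_{jl'}+\sigma\eta_{ij}(t_{l'})\}. \tag{2.1}$$

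Here $a_{jl}=\log[\{\Lambda_{0j}(t_l)-\Lambda_{0j}(t_{l-1})\}/\Lambda_{0j}(t_1)]$, where $\Lambda_{0j}$ is the cumulative baseline hazard, so that $a_{j1}=0$. At the true parameter, (2.1) orders the subjects by their cumulative hazards at $t_l$.

We approximate the components of $\gamma$ by piecewise polynomials on $m$ equal subintervals of $[0,1]$, the range of $V$. We identify them with their coefficients in the orthonormal piecewise Legendre basis, so that the Euclidean norm $|\cdot|$ agrees with the $L_2$ norm $\|\cdot\|$. Let $K$ be a kernel with distribution function $\bar K$, and let $h=n^{-1/3}$. The estimator $\hat\theta$ maximizes

$$Q_n(\theta)=\frac1{n(n-1)}\sum_\nu\sum_{i\ne k}\Gamma^\nu_{ik}\,\bar K\Big(\frac{y_i^\nu(\theta)-y_k^\nu(\theta)}h\Big) \tag{2.2}$$

over the compact set $\Theta$ of Condition (ii). For updated covariates we set $\hat\beta=\hat\sigma(1,\hat b^T)^T$ and $\hat\alpha=\hat\sigma\hat\gamma$.

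The gradient of (2.2) involves only pairs with nearly equal scores. When two true scores are equal, the two records are exchangeable, and swapping them does not alter the comparison. The gradient is therefore nearly centred, whatever values the residuals take. Updating matters because the ordering induced by a sum of exponentials depends on $\sigma$, whereas that induced by a single exponential does not.

## 3. Asymptotic Properties

True values carry the subscript 0. Let $\theta_m$ be the true parameter with $\gamma_0$ replaced by its $L_2$ projection on the piecewise polynomials, and let $e_m=O(m^{-s})$ be the uniform error of that projection. The copula and the parameters may change with $n$, provided that the constants in Appendix I do not. In Setting I the results below are therefore uniform over all covariate-free copulas.

**Theorem 1.** *Under Assumption D and Conditions (i)–(vi), in either setting,*

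$$\hat\theta-\theta_m=I^{-1}\frac1n\sum_{i=1}^n\psi_i+d_n+o_p(n^{-1/2}) \tag{3.1}$$

*in Euclidean norm, with $I$ and $\psi_i$ as defined in Appendix I. Given $\xi$, the $\psi_i$ are independent with mean zero, and $I$ and $d_n$ are nonrandom. Moreover $|d_n|=O_p(e_m)$, and the largest eigenvalue of $\Omega=I^{-1}\Sigma I^{-1}$ is $O_p(1)$, where $\Sigma=n^{-1}\sum_iE(\psi_i\psi_i^T\mid\xi)$.*

Let $\vartheta$ be a twice continuously differentiable real function of the finite-dimensional part of $\theta$. Examples are $\beta_k/\beta_1$ and, for updated covariates, $\beta_k$ itself. Put $\varsigma^2=\nabla\vartheta^T\Omega\nabla\vartheta$, with the gradient taken at the true value.

**Theorem 2.** *Assume the conditions of Theorem 1.*

*(a) If $m\asymp n^{1/(2s+1)}$, then $\|\hat\gamma-\gamma_0\|=O_p(n^{-s/(2s+1)})$. For updated covariates,*
$$\|\hat\alpha-\alpha_0\|=O_p(n^{-s/(2s+1)}).$$

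*(b) If $nm^{-2s}\to0$, then $\hat b-b_0=O_p(n^{-1/2})$. For updated covariates,*
$$\hat\beta-\beta_0=O_p(n^{-1/2}),\qquad \hat a-a_0=O_p(n^{-1/2}).$$
*If also $1/\varsigma=O_p(1)$, then $\sqrt n(\hat\vartheta-\vartheta_0)/\varsigma$ converges in law to $N(0,1)$.*

**Remark 1.** The rate in (a) is the optimal rate for nonparametric regression with independent data (Stone 1982). CFJZ remarked that correlation within subjects need not harm the estimation of $\alpha$. In terms of rates, and for updated covariates, Theorem 2 extends this to $\beta$ and to dependence across the whole sample.

The next theorem shows what cannot be done. Let $P^{\rm ind}_\lambda$ be the joint law of the records and the uncensored failure times when the subjects' records are independent and identically distributed, the hazards are $\lambda$, and all residuals are independent.

**Theorem 3.** *Let $0<\kappa<1$, and let $\lambda$ and $\tilde\lambda$ be two specifications of (1.1). In each case below there is a law $\tilde P$ with marginal hazards $\tilde\lambda$ such that, for every $n$,*

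$$\tilde P\ \ge\ \kappa\,P^{\rm ind}_\lambda . \tag{3.2}$$

*(a) The covariates are fixed, $\lambda$ has parameters $(\beta,\alpha,\Lambda_{0j})$, and $\tilde\lambda$ has parameters $(\kappa\beta,\kappa\alpha,\Lambda_{0j}^\kappa)$.*

*(b) $\tilde\lambda=\kappa\lambda$.*

*(c) $\kappa\lambda\le\tilde\lambda\le\lambda$ at all times and covariate values.*

*In (a) and (b) the copula of $\tilde P$ is covariate-free and satisfies Condition (vi). In (c) it may depend on the covariates.*

**Corollary 1.** *For fixed covariates in Setting I, under Conditions (i)–(v), a continuous functional of $(\beta,\alpha)$ has an estimator that is consistent under every covariate-free copula if and only if, on the parameter space, it depends on $(\beta,\alpha)$ only through $(b,\gamma)$.*

**Remark 2.** With fixed covariates, a 95% confidence set that is valid for all covariate-free copulas must, on independent data, contain $(\beta_0,\alpha_0)/10$ with probability at least $1/2$, however large $n$ is. Part (b) shows that the level of the baseline hazard is lost even with updated covariates. Part (c) covers every bounded change in the log hazard, after rescaling the baseline. Hence, if the copula may depend freely on the covariates, no nonconstant functional of $(b,\gamma)$ is consistently estimable.

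For inference, let $\omega_1,\dots,\omega_n$ be independent of the data and of each other, and equal to 0 or 2 with probability $1/2$. Let $\hat\theta^*$ maximize (2.2) with $\Gamma^\nu_{ik}$ replaced by $\omega_i\omega_k\Gamma^\nu_{ik}$. This is the estimator from a random half of the subjects, a version of the perturbation method of Jin, Ying and Wei (2001). For confidence intervals, take

$$T_n=\sqrt n\,|\hat\vartheta-\vartheta_0|,\qquad T_n^*=\sqrt n\,|\hat\vartheta^*-\hat\vartheta|. \tag{3.3}$$

Consider also the hypothesis $H_0$ that all components of $\alpha_0$ are polynomials of degree at most $k_0$, where $k_0$ does not exceed the degree used in Section 2. Thus $k_0=0$ means no interaction, and $k_0=1$ is Cox's model with product terms. Let $\Pi\gamma$ be the residual of $\gamma$ after $L_2$ projection on these polynomials, and take

$$T_n=\sqrt n\,\|\Pi\hat\gamma\|,\qquad T_n^*=\sqrt n\,\|\Pi(\hat\gamma^*-\hat\gamma)\|. \tag{3.4}$$

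In either case let $\hat q$ be the $1-\pi$ quantile of $T_n^*$ given the data, where $0<\pi<1$.

**Theorem 4.** *Assume the conditions of Theorem 1 and fix $\epsilon>0$.*

*(a) For (3.3) when $nm^{-2s}\to0$, and for (3.4) under $H_0$,*

$$\liminf_nP(T_n\le\hat q+\epsilon)\ \ge\ 1-\pi\ \ge\ \limsup_nP(T_n\le\hat q-\epsilon).$$

*If in addition $1/\varsigma=O_p(1)$ for (3.3), or $\Omega^{-1}$ has operator norm $O_p(1)$ for (3.4), then $P(T_n\le\hat q)\to1-\pi$.*

*(b) For (3.4) with $m\asymp n^{2/(4s+1)}$, we have $P(T_n>\hat q+\epsilon)\to1$ whenever $n^{2s/(4s+1)}\|\Pi\alpha_0\|\to\infty$.*

**Remark 3.** The rate in (b) is the optimal rate of nonparametric testing with independent data (Ingster 1993). The margin $\epsilon$ accommodates degenerate copulas. For example, $\Omega=0$ in Setting I if all residuals are equal and there is no drop-out.

## 4. Implementation of the Proposed Methods

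The procedure needs no cluster labels, distances or estimated correlations.

1. *Coefficient functions.* Maximize (2.2) with $m\asymp n^{1/(2s+1)}$.
2. *Finite parameters.* Refit with a larger $m$, so that $nm^{-2s}\to0$. For $s=2$, $m\asymp n^{0.3}$ is admissible.
3. *Intervals.* Repeat step 2 on random half-samples, keeping $m$ and $h$ unchanged. Report $\hat\vartheta\pm(\hat q+\epsilon)/\sqrt n$.
4. *Test.* Fit the full sample and the half-samples with $m\asymp n^{2/(4s+1)}$. Reject $H_0$ if $T_n>\hat q+\epsilon$.

The criterion is differentiable but not concave. The theory concerns its global maximizer, so several starting values should be tried.

## 5. Examples

### 5.1. Copulas covered by Setting II

Setting I admits every covariate-free copula. Setting II admits, among others, every covariate-free Gaussian copula whose correlation matrix has smallest eigenvalue at least a fixed $c>0$. Indeed, write the normal scores as $\xi_{ij}$ plus independent $N(0,c)$ noise. The map from $\log E_{ij}$ to its normal score has first and second derivatives bounded by a polynomial in that score. The conditional density of $\log E_{ij}$ therefore has a Lipschitz constant bounded by a polynomial in $\xi_{ij}$, and Markov's inequality gives Condition (vi).

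The Clayton–Cuzick copula with parameter $\phi>0$, applied to the whole sample, is also covered. Here $\xi$ is gamma with shape $\phi$ and unit scale, and the residuals are conditionally independent with

$$P(E_{ij}>x\mid\xi)=\exp\{-\xi(e^{x/\phi}-1)\}. \tag{5.1}$$

### 5.2. A spurious cohort effect

Let $J=1$, $\lambda_0=1$, $\beta_0=1$ and $\alpha_0\equiv1$. Let $W\sim N(0,1)$, $Z\sim{\rm Bernoulli}(1/2)$ and $V\sim U(0,1)$ be independent. The length of follow-up depends on the cohort $V$: it is 1 with probability $V$, and $t^\circ<1$ otherwise. The subjects are linked by (5.1).

**Proposition 1.** *Consider the local linear pseudo-partial likelihood estimator of $\alpha$ in CFJZ, computed at the true $\beta$ with a bandwidth $h_1$ such that $h_1\to0$ and $nh_1\to\infty$. At each $v\in(0,1)$ it converges in probability to a limit $\alpha_\xi(v)$. For every $\phi$, the probability that $\alpha_\xi(\cdot)$ is strictly increasing tends to one as $t^\circ\to0$.*

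The marginal model is correct here, and it contains no interaction. The example satisfies the conditions of Setting II, so the test of Theorem 4 has asymptotic level at most $\pi$.

## 6. Discussion

Independent subjects are not essential to marginal hazard regression. Independent variation in the covariates can take their place, provided that the copula does not depend on the covariates. This is a substantive assumption. It excludes effects that vary randomly between a few large groups, and covariates that cluster in the same neighbourhoods as the residuals.

We have proved rates and validity, but not efficiency, and we have not studied finite-sample performance. Updated covariates are treated only in Setting I. Extending that result to continuously varying covariates and to unobserved covariate-dependent censoring remains open.

## Appendix I: Notations and Conditions

Write a record as $(S,R)$. Here $S$ is the initial value of the first component of $W$. The vector $R$ contains the censoring time, the other covariates and, for updated covariates, the increments $W_1(t_l)-S$. Then $y^\nu(\theta)=S+g^\nu_\theta(R)$, and the true score is $y^\nu=S+g_0^\nu(R)$. Conditions on records refer to their common law given $\xi$, for each $j$. Throughout, $c$ denotes a positive constant and $\lesssim$ denotes inequality up to a constant.

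(i) $K$ is a symmetric Lipschitz density supported in $[-1,1]$, and $n^{1/(2s+1)}\lesssim m\le n^{1/3}/\log^2n$.

(ii) The components of $\gamma_0$ lie in a fixed Hölder ball of order $s>3/2$, and the polynomials have fixed degree at least $\lceil s\rceil-1$. The set $\Theta$ is defined by fixed bounds on $|b_k|$, $\sup|\gamma_k|$ and, for updated covariates, $|\log\sigma|$ and $|a_{jl}|$. The true values satisfy these bounds with a fixed margin. The $\lambda_{0j}$ are positive. The numbers $\log\sigma_0$ and $\log\Lambda_{0j}(t)$ are bounded, for $t\in\{t_1,t_L\}$ in Setting I and $t\in\{t_*,\tau\}$ in Setting II.

(iii) The covariates in $R$ are bounded, and each $V(t)$ has a bounded density on $[0,1]$. Uniformly in $R$, the conditional density of $S$ given $R$ is bounded, Lipschitz, and bounded away from zero on each compact interval.

(iv) Let $o(R)$ indicate that the censoring time exceeds $t_*$, where $t_*=t_L$ in Setting I and $t_*$ is some fixed time in $(0,\tau)$ in Setting II. Given the covariates in $R$, $o(R)=1$ with probability at least $c$. In Setting I, $\{n^{-1}\sum_iP(D_{ij}>t_L\mid\xi)\}^{-1}=O_p(1)$.

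(v) For the initial covariates and all $b$ and $\gamma$,
$${\rm var}\{(0,b^T)W+\gamma(V)^TZ\}\ge c(|b|^2+\|\gamma\|^2).$$
For updated covariates and each $l\ge2$, the increment $W_1(t_l)-S$ has a conditional density, given the other covariates in $R$ up to time $t_l$, that is at least $c$ on some interval of length $c$.

(vi) In Setting II only, the measure $n^{-1}\sum_iP(\log E_{ij}\in\cdot\mid\xi)$ has a density whose Lipschitz constant is $O_p(1)$.

Some unboundedness, as in (iii), is unavoidable. With bounded risk scores and identical residuals, there is a fixed positive probability that nobody fails.

We drop the index $\nu$ when no confusion can arise. Each comparison has the form $\Gamma_{ik}=G(y_i,R_i,U_i;y_k,R_k,U_k)$, where $U_i$ is independent of $(y_i,R_i)$ given $\xi$.

In Setting I, let $U_i=-\infty$ if $D_{ij}\le t_l$. Otherwise let $U_i=\sigma_0^{-1}\log\{E_{ij}/\Lambda_{0j}(t)\}$, with $t=t_l$ for fixed covariates and $t=t_1$ for updated ones. If $o_l(r)$ indicates that the censoring time exceeds $t_l$, then

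$$G(y,r,u;y',r',u')=o_l(r)o_l(r')\{1(u\le y)-1(u'\le y')\}.$$

In Setting II, let $U_i=\sigma_0^{-1}\log E_{ij}$ and $z(R_i)=\sigma_0^{-1}\log\Lambda_{0j}(C_{ij})$. Ties have probability zero, and

$$G(y,r,u;y',r',u')={\rm sign}\{(u'-y')-(u-y)\}\,1\{(u-y)\wedge(u'-y')\le z(r)\wedge z(r')\}.$$

Let $F$ be the average over $i$ of the laws of $U_i$ given $\xi$, and let $f(y\mid r)$ be the conditional density of the true score. Let $U,U'\sim F$, two copies $R,R'$, and $\zeta\sim K$ be mutually independent. Define

$$M(d;r,r')=\int EG(y+d,r,U;y,r',U')\,f(y+d\mid r)f(y\mid r')\,dy,$$

and let $w(r,r')$ be its derivative at $d=0$. Put

$$\delta_\theta=(g_\theta-g_0)(R)-(g_\theta-g_0)(R').$$

A dot denotes the gradient in $\theta$ at $\theta_m$. With all expectations conditional on $\xi$, and $E'$ taken over $(R',U',\zeta)$,

$$I=\sum_\nu E(w\dot\delta\dot\delta^T),\qquad d_n=-I^{-1}\sum_\nu E(w\delta_{\theta_m}\dot\delta),$$

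$$\psi_i=2\sum_\nu E'\big[G(y_i,R_i,U_i;y_i,R',U')\,f(y_i\mid R')\{\dot g(R_i)-\dot g(R')\}\big].$$

## Appendix II: Proofs of Theorems

Each $E_{ij}$ is standard exponential. By Markov's inequality, $n^{-1}\sum_iP(|\log E_{ij}|>B\mid\xi)$ is therefore small in probability for large $B$, uniformly in $n$ and in the copula. Combine this with (ii), (iv) and (vi). For each $\varepsilon>0$ and all large $n$, there is a set of values of $\xi$, of probability at least $1-\varepsilon$, on which

$$F([-B,B])\ge c\quad\text{for all }\nu, \tag{A.1}$$

and on which, in Setting II, $F'$ is bounded and Lipschitz with fixed constants. Until the end of the proof of Theorem 4 we condition on $\xi$ in this set. All bounds are uniform over the set, and the theorems follow on letting $\varepsilon\to0$.

For a vector $v$ in the parameter space, let $\|v\|_\infty$ be the maximum of the absolute values of its finite-dimensional coordinates and of its function part $v_\gamma$. Let $\ell_R(v)$ be the same maximum, with $v_\gamma$ evaluated only at the values of $V$ in $R$. The basis is local and $V$ has a bounded density, so

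$$\ell_R(v)\le\|v\|_\infty\lesssim\sqrt m\max_k|v_k|,\qquad E\ell_R^2(v)\lesssim|v|^2. \tag{A.2}$$

On the convex set $\Theta$, $g_\theta(R)$ is a function with bounded first and second derivatives of the finitely many quantities entering $\ell_R$. Hence $|g_{\theta_m}-g_0|\lesssim e_m$ and

$$|v^T\nabla g_\theta|\lesssim\ell_R(v),\qquad|v^T(\nabla g_\theta-\nabla g_{\theta'})|\lesssim\ell_R(v)\ell_R(\theta-\theta'). \tag{A.3}$$

Let $x_n$ be a sufficiently large constant multiple of $m\log n$. By (i),

$$x_n=o(n^{1/3}),\qquad e_m\lesssim h,\qquad\sqrt m\,h\to0. \tag{A.4}$$

**Lemma 1.** *Let $O_1,\dots,O_n$ be independent. Let $H$ be a symmetric kernel with $|H|\le A_1$, $\sup_oEH^2(o,O_k)\le A_2^2$ and $EH^2(O_i,O_k)\le A_3^2$ for all $i\ne k$. Let $\bar H$ be its average over pairs, and $H_i(o)=(n-1)^{-1}\sum_{k\ne i}EH(o,O_k)$. There is a universal $c_0$ such that for $x\ge1$, with probability at least $1-c_0e^{-x}$,*

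$$\Big|\bar H-E\bar H-\frac2n\sum_i\{H_i(O_i)-EH_i(O_i)\}\Big|\le c_0\Big\{A_3\frac xn+A_2\Big(\frac xn\Big)^{3/2}+A_1\Big(\frac xn\Big)^2\Big\}.$$

*Proof.* The quantity on the left is the average over pairs of the canonical kernels in Hoeffding's decomposition. By Giné, Latała and Zinn (2000, Section 3), a decoupled sum of bounded canonical kernels of independent variables, not necessarily identically distributed, is at most a universal multiple of
$$a_3x^{1/2}+a_4x+a_2x^{3/2}+a_1x^2$$
in absolute value, except with probability $\lesssim e^{-x}$. Here $a_1$ is the largest supremum norm, $a_2^2$ is the largest sum over one index of conditional second moments, $a_3^2$ is the sum of all second moments, and $a_4\le a_3$ is an operator norm. In our case $a_1\lesssim A_1$, $a_2\lesssim\sqrt nA_2$ and $a_3\le nA_3$. The tail decoupling inequality of de la Peña and Montgomery-Smith (1995) completes the proof. ∎

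**Lemma 2.** *Uniformly in $r$ and $r'$:*

*(a) $G(y,r,u;y,r',u')$ is symmetric in $(r,r')$.*

*(b) $\int E|G(y,r,U;y+d,r',U')-G(y,r,U;y,r',U')|\,f(y\mid r)\,dy\lesssim|d|$.*

*(c) $w$ is bounded, and $|M(d;r,r')-d\,w(r,r')|\lesssim d^2$.*

*(d) For $d$ in any fixed bounded interval, $d\,M(d;r,r')\gtrsim o(r)o(r')d^2$. In particular, $w\gtrsim o(r)o(r')$.*

*Proof.* Part (a) is read from the formulas for $G$. We have $M(-d;r,r')=-M(d;r',r)$, and the expressions for $w$ below are symmetric. It is therefore enough to prove (c) and (d) for $d>0$.

In Setting I, (b) follows from $\int|F(y+d)-F(y)|\,dy\le|d|$ and the boundedness of $f$. By Fubini's theorem,

$$M(d;r,r')=o_l(r)o_l(r')\int_{\mathbb R}F(du)\int_{u-d}^uf(y+d\mid r)f(y\mid r')\,dy.$$

Since $f$ is bounded and Lipschitz, (c) holds with $w=o_l(r)o_l(r')\int f(u\mid r)f(u\mid r')F(du)$. Restricting $u$ to $[-B,B]$ and using (A.1) and (iii) gives (d). No smoothness of $F$ is used.

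In Setting II, put $t=y+z(r)\wedge z(r')$. The difference in (b) vanishes unless $U'$ is within $|d|$ of $U$ or of $t$, which has probability $O(|d|)$. With $\bar F=1-F$,

$$\begin{aligned}EG(y+d,r,U;y,r',U')&=1-\bar F(t+d)\bar F(t)-2\int_{-\infty}^t\bar F(u+d)\,dF(u)\\&=\bar F(t)\{F(t+d)-F(t)\}+2\int_{-\infty}^t\{F(u+d)-F(u)\}\,dF(u).\end{aligned}$$

This is nonnegative and $O(d)$. It equals $d\mu(t)+O(d^2)$, where $\mu(t)=\bar F(t)F'(t)+2\int_{-\infty}^tF'^2$. Thus (c) holds with $w=\int\mu(t)f(y\mid r)f(y\mid r')\,dy$.

For (d), let $d\le d_0$, and let $B_1$ split the $F$-mass of $[-B,B]$ in half. Then $\bar F(t)\ge c/2$ for $t\le B_1$, and
$$\int_{-B-d_0}^{B_1}\{F(t+d)-F(t)\}\,dt\ge cd/2.$$
When $o(r)o(r')=1$, $t-y$ is bounded, so both densities are bounded below on this range. ∎

By Lemma 2(a), the integrand in

$$E(\psi_i)=2\sum_\nu\int E\big[G(y,R,U_i;y,R',U')f(y\mid R)f(y\mid R')\{\dot g(R)-\dot g(R')\}\big]dy$$

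changes sign when $R$ and $R'$ are swapped. Together with (A.2) and (A.3), this gives, for every $i$,

$$E\psi_i=0,\qquad|\psi_i|\lesssim\sqrt m,\qquad E(v^T\psi_i)^2\lesssim|v|^2. \tag{A.5}$$

**Lemma 3.** *For $\theta,\theta'\in\Theta$, $\sum_\nu{\rm var}(g^\nu_\theta-g^\nu_{\theta'})\gtrsim|\theta-\theta'|^2$. The eigenvalues of $I$ are bounded away from zero and infinity, and $|d_n|\lesssim e_m$.*

*Proof.* Denote the sum of variances by $\upsilon^2$. For fixed covariates the first claim is (v). For updated covariates, the terms with $l=1$ give $|b-b'|+\|\gamma-\gamma'\|\lesssim\upsilon$. By (A.2) and (A.3), replacing $(b,\gamma)$ by $(b',\gamma')$ changes each $g_\theta$ by $O(\upsilon)$ in $L_2$. We may thus assume that they agree.

Fix $j$ and let $\Psi_{\sigma,a}(x)=\sigma^{-1}\log(1+e^{a+\sigma x})$. Then

$$y^{(j,l)}(\theta)=y^{(j,l-1)}(\theta)+\Psi_{\sigma,a_{jl}}\{\eta(t_l)-y^{(j,l-1)}(\theta)\}.$$

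The derivative of $\Psi_{\sigma,a}$ in $x$ is the logistic function of $a+\sigma x$. Hence $(\sigma,a)\mapsto\Psi_{\sigma,a}$ is a smooth injective map, with injective differential, into $L_2[0,c]$ modulo constants. It is therefore bi-Lipschitz on compact sets.

For $l=2$, the argument of $\Psi$ is the same under $\theta$ and $\theta'$. By (v) its conditional density is at least $c$ on an interval $[x_0,x_0+c]$ with $x_0$ bounded. Since $\Psi_{\sigma,a}(x_0+x)=\Psi_{\sigma,a+\sigma x_0}(x)$, bounding the variance below by the mean conditional variance gives $|\sigma-\sigma'|+|a_{j2}-a'_{j2}|\lesssim\upsilon$. Replace these parameters by their primed values, again at cost $O(\upsilon)$, and repeat for $l=3,\dots,L$. This proves the first claim.

Letting $\theta\to\theta'=\theta_m$ gives $\sum_\nu{\rm var}(v^T\dot g)\gtrsim|v|^2$. Lemma 2(d) and (iv) then bound $I$ below. The other bounds follow from (A.2), (A.3) and the boundedness of $w$. ∎

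**Lemma 4.** *With probability tending to one, $|\hat\theta-\theta_m|\lesssim h$.*

*Proof.* The average over $i\ne k$ of the laws of $(U_i,U_k)$ is within $2/n$ of $F\otimes F$ in total variation. Hence $EQ_n=Q+O(1/n)$, where, with $N(x)=\int_0^xM(d;R,R')\,dd$,

$$Q(\theta)=\sum_\nu E\int M(d;R,R')\bar K\Big(\frac{d+\delta_\theta}h\Big)dd={\rm const}-\sum_\nu EN(h\zeta-\delta_\theta). \tag{A.6}$$

By Lemma 2, $o(R)o(R')x^2\lesssim N(x)\lesssim x^2$ on bounded sets. Using $E\zeta=0$, (iv), Lemma 3 and $e_m\lesssim h$, we obtain

$$Q(\theta_m)-Q(\theta)\ge c|\theta-\theta_m|^2-O(h^2),\qquad\theta\in\Theta. \tag{A.7}$$

The difference $Q_n(\theta)-Q_n(\theta_m)$ is an average over pairs of a bounded symmetric kernel. Note that $\int|\bar K\{(y+d)/h\}-\bar K(y/h)|\,dy=|d|$, and that $S_k$ has a bounded density given $R_k$. The projections $H_i$ are therefore at most a multiple of
$$\sum_\nu\{\ell_{R_i}(\theta-\theta_m)+E\ell_R(\theta-\theta_m)\}$$
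in absolute value, and have second moments $O(|\theta-\theta_m|^2)$. By Bernstein's inequality and Lemma 1, except with probability $O(e^{-x_n})$,

$$|(Q_n-Q)(\theta)-(Q_n-Q)(\theta_m)|\lesssim|\theta-\theta_m|\sqrt{x_n/n}+x_n/n\lesssim h|\theta-\theta_m|+h^2.$$

An $n^{-3}$-net of $\Theta$ has log-cardinality $O(m\log n)$. The functions $Q_n$, $Q$ and their gradients have Lipschitz constants $O(m/h^2)=O(n)$. The bound thus holds for all $\theta\in\Theta$ with probability tending to one. Combine it with (A.7) and $Q_n(\hat\theta)\ge Q_n(\theta_m)$. ∎

Because $F$ may have atoms, the remainder in the next lemma is controlled by the square root of a uniform distance.

**Lemma 5.** *Let $\rho(\theta)=h+\|\theta-\theta_m\|_\infty$ and $\bar\psi=n^{-1}\sum_i\psi_i$. With probability tending to one, uniformly over $\theta\in\Theta$ with $|\theta-\theta_m|\lesssim h$,*

$$|\nabla Q_n(\theta)-\bar\psi+I(\theta-\theta_m-d_n)|\lesssim\sqrt{\rho(\theta)x_n/n}+\rho(\theta)h+o(n^{-1/2}).$$

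*Proof.* Fix $\theta$ and a unit vector $v$, and write $\rho=\rho(\theta)$. Then $\rho\to0$, $|\delta_\theta|\lesssim\rho$ and $E\delta_\theta^2\lesssim h^2$. With $K_h=K(\cdot/h)/h$, $v^T\nabla Q_n(\theta)$ is the average over pairs of the symmetric kernel

$$H=\sum_\nu\Gamma_{ik}K_h\{y_i(\theta)-y_k(\theta)\}\,v^T\{\nabla g_\theta(R_i)-\nabla g_\theta(R_k)\}.$$

We treat the three terms of its Hoeffding decomposition in turn.

*The mean.* Given $(U_i,U_k)$, each term of $H$ has absolute mean $O(1)$. Thus $E\bar H=v^T\nabla Q(\theta)+O(1/n)$. By (A.6) and Lemma 2(c),

$$v^T\nabla Q(\theta)=\sum_\nu E\{M(h\zeta-\delta_\theta)v^T\nabla\delta_\theta\}=-\sum_\nu E(w\delta_\theta v^T\nabla\delta_\theta)+O(\rho h).$$

By (A.2) and (A.3), the $L_2$ norm of $\delta_\theta-\delta_{\theta_m}-(\theta-\theta_m)^T\dot\delta$ is $O(\rho h)$, and that of $v^T(\nabla\delta_\theta-\dot\delta)$ is $O(\rho)$. Hence
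$$E\bar H=-v^TI(\theta-\theta_m-d_n)+O(\rho h).$$

*The canonical part.* Integrating first over $S_k$, we may take $A_3\lesssim h^{-1/2}$, $A_2\lesssim(m/h)^{1/2}$ and $A_1\lesssim\sqrt m/h$. With $x=x_n$, (A.4) shows that the bound in Lemma 1 is $o(n^{-1/2})$.

*The linear part.* Replace the average law of $U_k$, $k\ne i$, by $F$, and substitute $y_k=y_i+e$, where $e=\delta_\theta(R_i,R')-h\zeta$. This gives $2H_i(O_i)=v^T\psi_i(\theta)+O(\sqrt m/n)$, where

$$\psi_i(\theta)=2\sum_\nu E'\big[G(y_i,R_i,U_i;y_i+e,R',U')f(y_i+e\mid R')\{\nabla g_\theta(R_i)-\nabla g_\theta(R')\}\big].$$

Let $\tilde G$ be the change in $G$ when $e$ is replaced by 0. Since $|e|\lesssim\rho$ and $f$ is Lipschitz,

$$|v^T\{\psi_i(\theta)-\psi_i\}|^2\lesssim\sum_\nu E'\big[(|\tilde G|+\rho^2)\{\ell_{R_i}^2(v)+\ell_{R'}^2(v)\}\big].$$

Take expectations and average over $i$, which gives $U_i$ the law $F$. Given $(R_i,R',\zeta)$ the shift $e$ is fixed, so Lemma 2(b) and (A.2) bound the average by $O(\rho)$. The differences $v^T\{\psi_i(\theta)-\psi_i\}$ are independent and $O(\sqrt m)$, and $E\psi_i=0$. By Bernstein's inequality, except with probability $2e^{-x_n}$, the linear part is

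$$v^T\bar\psi+O\big(\sqrt{\rho x_n/n}+\sqrt m\,x_n/n\big).$$

The last term is $o(n^{-1/2})$.

A union bound over an $n^{-3}$-net of values of $\theta$ and a $1/2$-net of unit vectors finishes the proof, as in Lemma 4. ∎

**Proof of Theorem 1.** By Lemma 4 and (A.2), $\|\hat\theta-\theta_m\|_\infty\lesssim\sqrt m\,h\to0$. So $\hat\theta$ is interior to $\Theta$ and $\nabla Q_n(\hat\theta)=0$. Put $\hat\rho=\rho(\hat\theta)$. By Lemmas 3 and 5, with probability tending to one,

$$\hat\theta-\theta_m=I^{-1}\bar\psi+d_n+r_n,\qquad|r_n|\lesssim\sqrt{\hat\rho x_n/n}+\hat\rho h+o(n^{-1/2}). \tag{A.8}$$

The bound $\hat\rho\lesssim\sqrt m\,h$ is too weak to control $r_n$, but (A.8) improves it. By (A.5) and Bernstein's inequality, all coordinates of $I^{-1}\bar\psi$ are $O(\sqrt{\log n/n})$ with probability tending to one. Then (A.2) gives $\|I^{-1}\bar\psi\|_\infty\lesssim h$. Taking $\|\cdot\|_\infty$ in (A.8),

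$$\hat\rho\lesssim h+\sqrt m\,e_m+\sqrt{\hat\rho\,mx_n/n}+\sqrt m\,h\hat\rho.$$

Since $mx_n/n=o(h)$ and $h\le\hat\rho$, the last two terms are $o(\hat\rho)$. Hence $\hat\rho\lesssim h+m^{1/2-s}$, and

$$\sqrt n\,|r_n|\lesssim(hx_n+m^{3/2-s}\log n)^{1/2}+n^{1/6}(h+m^{1/2-s})+o(1).$$

This tends to zero by (i) and $s>3/2$. The remaining claims are Lemma 3 and (A.5). ∎

**Proof of Theorem 2.** By (A.5), $E|I^{-1}\bar\psi|^2\lesssim m/n$. Thus $|\hat\theta-\theta_m|=O_p(\sqrt{m/n}+m^{-s})$, which gives (a). In (b), $d_n=o(n^{-1/2})$, and each coordinate of $I^{-1}\bar\psi$ has variance $O(1/n)$. The summands are bounded by $O(\sqrt m)=o(\sqrt n)$, so Lindeberg's theorem and the delta method give the normal limit. ∎

**Proof of Theorem 4.** Adjoin $\omega_i$ to $R_i$, and replace $G$ by $\omega\omega'G$ and $o$ by $\omega o$. Lemmas 2–5 remain valid. Since $E\omega=1$, $I$ and $d_n$ are unchanged, while $\psi_i$ becomes $\omega_i\psi_i$. Put $\varphi_i=I^{-1}\psi_i$. Subtracting the two versions of (3.1), we find under the assumptions of (a) that

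$$T_n=|A\Xi|+o_p(1),\qquad T_n^*=|A\Xi^*|+o_p(1),$$

where
$$\Xi=n^{-1/2}\sum_i\varphi_i,\qquad\Xi^*=n^{-1/2}\sum_i(\omega_i-1)\varphi_i.$$
For (3.3), $A=\nabla\vartheta^T$. For (3.4), $A$ has orthonormal rows and $|A\theta|=\|\Pi\gamma\|$; under $H_0$ we have $e_m=0$ and $A\theta_m=0$. For (3.4), the expansion of $T_n^*$ does not require $H_0$.

Let $\chi$ have three bounded derivatives, and let $u>0$. The function $\Phi(z)=\chi\{(u^2+|Az|^2)^{1/2}\}$ has second and third derivatives that are bounded as multilinear forms, independently of the dimension. Replace the summands by Gaussian vectors with the same covariances, one at a time. By (A.5), this changes $E\Phi(\Xi)$ by $O(m^{3/2}/\sqrt n)=o(1)$, and leads to the law $N(0,\Omega)$.

Conditionally on the $\varphi_i$, the same argument compares $\Xi^*$ with $N(0,\hat\Omega)$, where $\hat\Omega=n^{-1}\sum_i\varphi_i\varphi_i^T$. In Frobenius norm, $E\|\hat\Omega-\Omega\|_F^2\lesssim m^2/n$. By Gaussian interpolation, replacing $\hat\Omega$ by $\Omega$ changes the expectation of $\Phi$ by $O(\sqrt m\,\|\hat\Omega-\Omega\|_F)=o_p(1)$.

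These bounds are uniform over translates of $\chi$. Take for $\chi$ smooth approximations to indicators of half-lines, and let $u\to0$. It follows that, for some $u_n\to0$ and with probability tending to one, the law of $T_n$ and the conditional law of $T_n^*$ are both within Lévy distance $u_n$ of the law of $|N(0,A\Omega A^T)|$. If $q(\cdot)$ is the quantile function of the latter, then

$$q(1-\pi-u_n)-u_n\le\hat q\le q(1-\pi+u_n)+u_n. \tag{A.9}$$

The two bounds are nonrandom given $\xi$. Comparing $T_n$ with them proves the inequalities in (a).

Under the additional assumption, $|N(0,A\Omega A^T)|$ is a chi variable multiplied by an independent factor that is bounded below. Chi densities are bounded uniformly in the degrees of freedom. The product thus has a bounded density, and (A.9) yields $P(T_n\le\hat q)\to1-\pi$.

For (b), (3.1) gives $T_n=|\mu_n+A\Xi|+o_p(1)$, where $\mu_n=\sqrt nA(\theta_m+d_n)$. Since $\sqrt n\,m^{-s}\asymp m^{1/4}$, the assumption implies $|\mu_n|/m^{1/4}\to\infty$. Let $t_n={\rm tr}(A\Omega A^T)\lesssim m$. By (A.5),
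$${\rm var}(|A\Xi|^2)\lesssim m^2/n+m,\qquad\mu_n^TA\Xi=O_p(|\mu_n|).$$
Therefore $|\mu_n+A\Xi|^2=t_n+|\mu_n|^2\{1+o_p(1)\}$. Gaussian concentration and (A.9) give $\hat q\le\sqrt{t_n}+O_p(1)$, so that $(\hat q+\epsilon+1)^2\le t_n+O_p(\sqrt m)$. Part (b) follows. ∎

**Proof of Theorem 3.** (a) Let $E^0_{ij}$ be independent standard exponentials, and put $r=1/\kappa-1$. The density $p$ of $(E^0_{ij})^\kappa$ satisfies $\kappa p(x)=x^r\exp(-x^{1+r})$. Since $x^r-1\ge r\log x$,

$$\log\{\kappa p(x)e^x\}=r\log x-x(x^r-1)\le r(1-x)\log x\le0.$$

Hence $\tilde p(x)=\{e^{-x}-\kappa p(x)\}/(1-\kappa)$ is a density. Toss one coin $\xi$ for the whole sample. With probability $\kappa$ set all $E_{ij}=(E_{ij}^0)^\kappa$, and otherwise draw them independently from $\tilde p$. Each $E_{ij}$ is standard exponential, and both conditional densities of $\log E_{ij}$ are Lipschitz. The cumulative hazard under $\tilde\lambda$ is the $\kappa$th power of that under $\lambda$. On the first outcome, the failure times therefore have exactly the law $P^{\rm ind}_\lambda$.

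(b) Argue in the same way with $\kappa E_{ij}^0$, whose density satisfies $\kappa p(x)=e^{-x/\kappa}\le e^{-x}$.

(c) Given the covariates,
$$\kappa\lambda(t)e^{-\int_0^t\lambda}\le\tilde\lambda(t)e^{-\int_0^t\tilde\lambda},$$
and the same inequality holds for any mass at infinity. Each marginal law under $\tilde\lambda$ is thus a mixture that gives weight $\kappa$ to the marginal law under $\lambda$. Select the component with one common coin, and then draw the failure times independently. ∎

**Proof of Corollary 1.** Sufficiency follows from Theorem 2 by substitution. Conversely, (3.2) shows that an estimator converging in probability to a constant under $\tilde P$ converges to the same constant under $P_\lambda^{\rm ind}$. By Theorem 3(a), a consistently estimable functional takes equal values at $(\beta,\alpha)$ and $(\kappa\beta,\kappa\alpha)$. ∎

**Proof of Proposition 1.** Given $\xi$, the subjects are independent and identically distributed. Put $y=W+Z$. Let $s_t$ be the value of (5.1) at $x=te^y$, and let $p_t=(\xi/\phi)\exp(te^y/\phi)e^ys_t$. These are the conditional survival function and density of $T$. Note that $p_te^{-y}$ is bounded. Let $k_v(t)$ equal 1 for $t\le t^\circ$ and $v$ for $t>t^\circ$.

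Write the local intercept as $\delta$ and the local slope as $\eta/h_1$. Up to terms free of $(\delta,\eta)$, the local log pseudo-partial likelihood divided by $n$ converges in probability to

$$\int_0^1k_v(t)\big[\delta E(Zp_t)-E(p_t)\log E\{e^{W+(\delta+\eta\zeta)Z}s_t\}\big]dt,$$

where $\zeta$ is drawn from the symmetric kernel of the local fit. This is the law of large numbers for kernel averages. It holds uniformly in $t$ for the risk-set sums, because they are monotone in $t$. By Jensen's inequality the limit is maximized only at $\eta=0$. Its derivative in $\delta$ is then $L_1(\delta)+vL_2(\delta)$, where $L_1=\int_0^{t^\circ}u_t\,dt$, $L_2=\int_{t^\circ}^1u_t\,dt$ and

$$u_t(\delta)=E(Zp_t)-E(p_t)\frac{E(Ze^{W+\delta Z}s_t)}{E(e^{W+\delta Z}s_t)}.$$

Each $u_t$ decreases strictly from positive to negative values and is continuous in $t$. By concavity (Andersen and Gill 1982, Appendix II), the estimator converges to the root $\alpha_\xi(v)$ of $L_1+vL_2$.

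Now $u_t(1)$ is a positive multiple of the covariance of $E(Z\mid y)$ and $\exp(te^y/\phi)$ under the law tilted by $e^ys_t$. For $t>0$ both are strictly increasing in $y$. Thus $u_t(1)>0$ for $t>0$, while $u_0(1)=0$. Choose $\delta'>1$ with $\int_0^1u_t(\delta')\,dt>0$. Since $u_0(\delta')<0$, we have $L_1(\delta')<0<L_2(\delta')$ for all small $t^\circ$.

The root of $L_1$ then lies strictly below that of $L_2$. So $L_2$ is positive at $\alpha_\xi(v)$, and $\alpha_\xi$ is strictly increasing. This holds for every $\xi>0$ once $t^\circ$ is small enough, and dominated convergence completes the proof. ∎
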